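# When Can the Coverage of a Prediction Interval for a Latent Curve Be Measured?

Claude

*Autonomous unpublished manuscript*

**Abstract** Prediction intervals in functional mixed models are meant to cover subject specific curves that are never observed, yet their coverage is reported in data analyses. We ask whether this coverage can be estimated when the measurement errors are normal and the distribution of the curves is arbitrary. The answer depends on the leverage of the predictor. If the leverage is at least one half, there is an unbiased root-$n$ estimator. Below one half, neither unbiased nor root-$n$ estimation is possible, and we find the smallest attainable margin of error together with its asymptotic constant. The margin is $n^{-\rho/2}/\log n$, for an explicit $\rho<1$, times a factor that oscillates with $\sqrt{\log n}$. For bands around whole curves, the rate is set by the most heavily smoothed direction, whatever the shape of the band. For intervals we also allow unequal designs and parameters fitted to the same data.

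**Keywords** Coverage probability; Deconvolution; Exact minimax constant; Functional mixed models; Leverage; Prediction interval; Random effects.

## 1 Introduction

Functional mixed models describe a sample of curves by smooth fixed effects and smooth subject specific random effects (Guo, 2002; Chen and Wang, 2011). They are often used to predict each subject's curve and to attach an interval to the prediction. Maiti, Safikhani and Zhong (2018) approximated the mean square error (MSE) of a penalized spline predictor and used the interval $\hat A\pm2\sqrt{\mathrm{MSE}}$. Such intervals are judged by their average coverage, in the spirit of Wahba (1983). That coverage depends on the distribution of the random effects. Armstrong, Kolesár and Plagborg-Møller (2022) showed that a nominal 95% can fall to 74% even when the variances are correct.

One would therefore like to measure the coverage on the data at hand. Maiti et al. (2018, Tables 3 and 4) report it for two real data sets. For the cortisol data they obtain 86% with their intervals and 64% with those of Guo (2002). Since the curves are latent, we read these figures as proportions of observed responses inside the intervals. This raises a question. *Can the proportion of latent values that are covered be estimated, and how accurately?*

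We have not seen this question treated. The literature on estimated confidence (Lu and Berger, 1989) seeks better data dependent reports than the nominal level for a confidence set of a normal mean. Armstrong et al. (2022) bound the average coverage by a few moments, which do not identify it. Xie (2026) and Kim and Sen (2026) construct new empirical Bayes intervals and study their coverage errors. In our problem the intervals are given and their coverage is the unknown.

The problem turns out to be a partial Gaussian deconvolution, and the closest technical results are in that area. Butucea and Comte (2009) gave upper bounds for linear functionals, and our estimator (5) is of their type. Pensky (2017) gave general lower bounds. Kim and Sen (2026) obtained the optimal polynomial exponent for estimating a Gaussian smoothed mixing density. Butucea and Tsybakov (2008) found exact constants when the bias dominates the standard deviation. In our problem the two have the same order and the mixing distribution is unrestricted. We know of no earlier exact constant in this situation.

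Our main result, Theorem 3, gives that constant. Its proof draws on two existing ideas. One is that linear estimators and two point lower bounds are dual (Donoho, 1994; Juditsky and Nemirovski, 2009). The other is that the three lines theorem bounds the resulting extremal problem (Polyanskiy, Suresh and Wu, 2017; Polyanskiy and Wu, 2019). We solve the limiting extremal problem exactly, using the Poisson kernels that appear in Hirschman's (1953) form of that theorem.

Section 2 contains the model and the results. Section 3 evaluates them in examples, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Models and Estimation

After expansion in B-splines, the $m_i$ responses of subject $i$ satisfy
$$Y_i=\mu_i+e_i,\qquad e_i\sim N(0,\sigma^2I),\qquad i=1,\dots,n,$$
with working model $\mu_i=W_i\theta+U_i\alpha_i$. Given a covariance $\Omega$ and a roughness penalty $\Delta_\nu$, Maiti et al. (2018) predict $\alpha_i$ by
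$$\tilde\alpha_i=\sigma^{-2}(J_i+\Pi)^{-1}U_i^T(Y_i-W_i\theta),\qquad J_i=\sigma^{-2}U_i^TU_i,\quad \Pi=\Omega^{-1}+\Delta_\nu .\tag{1}$$

We assume that $\mu_1,\dots,\mu_n,e_1,\dots,e_n$ are independent. Each $\mu_i$ has an arbitrary distribution, possibly a point mass, on a known translate of a known subspace $\mathcal V_i$. One may take $\mathcal V_i=\mathbb R^{m_i}$, or the column space of $U_i$ if the spline expansion is trusted. Until Section 2.4, $\sigma$ is known and $\theta,\Omega,\Delta_\nu$ are fixed.

The target and its interval are
$$A_i=a_i^T\mu_i,\qquad \hat A_i\pm c_i,\qquad \hat A_i=o_i+s_i^TY_i ,$$
where $c_i>0$ and $a_i,s_i$ are distinct nonzero vectors in $\mathcal V_i$. For the curve at the $j$-th visit, with $\mathcal V_i=\mathbb R^{m_i}$, $a_i$ is the $j$-th unit vector and $s_i^T$ is the $j$-th row of the hat matrix. If the expansion is trusted and $U_i$ has full column rank, a mixed effect at any time has this form up to a known constant. We want to estimate
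$$\gamma=\frac1n\sum_{i=1}^nP(|\hat A_i-A_i|\le c_i).$$
The realized proportion $\tilde\gamma=n^{-1}\sum_i1\{|\hat A_i-A_i|\le c_i\}$ satisfies $E(\tilde\gamma-\gamma)^2\le1/(4n)$, so the two differ only at order $n^{-1/2}$.

Put $b_i=o_i+(s_i-a_i)^T\mu_i$. The unobserved error and the observed residual are
$$D_i=\hat A_i-A_i=b_i+s_i^Te_i,\qquad R_i=\hat A_i-a_i^TY_i=b_i+(s_i-a_i)^Te_i.\tag{2}$$
Given $\mu_i$, they are normal with the same mean and with variances $\sigma_{Di}^2=\sigma^2|s_i|^2$ and $\sigma_{Ri}^2=\sigma^2|s_i-a_i|^2$. Define the *leverage* $h_i=s_i^Ta_i/|a_i|^2$, which at a visit is the diagonal entry of the hat matrix. The identity behind Mallows' (1973) $C_p$ reads
$$\kappa_i:=\sigma_{Di}^2-\sigma_{Ri}^2=\sigma^2|a_i|^2(2h_i-1).\tag{3}$$
We write $\rho_i=\min(1,\sigma_{Di}^2/\sigma_{Ri}^2)$. Thus $\rho_i<1$ exactly when $h_i<1/2$.

### 2.1 Estimation of the coverage

Call $n^{-1}\sum_i1\{|R_i|\le c_i\}$ the *apparent coverage*. At a visit it is the proportion of responses that lie inside their intervals.

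**Theorem 1.** *The apparent coverage is unbiased for $\gamma$ if and only if every $h_i=1/2$. An unbiased estimator of $\gamma$ exists if and only if every $h_i\ge1/2$. In that case*
$$\frac1n\sum_{i=1}^n\left\{\Phi\Big(\frac{c_i-R_i}{\sqrt{\kappa_i}}\Big)-\Phi\Big(\frac{-c_i-R_i}{\sqrt{\kappa_i}}\Big)\right\}\tag{4}$$
*is unbiased and has variance at most $1/(4n)$. A term with $\kappa_i=0$ is read as $1\{|R_i|\le c_i\}$.*

Once (2) and (3) are noticed, this is an instance of the classical link between unbiased estimation and the backward heat equation (Kolmogorov, 1950; Stefanski, 1989). For general leverages we use
$$\hat\gamma=\frac1n\sum_{i=1}^n\psi_i(R_i),\qquad \psi_i(x)=\frac2\pi\int_0^{w_i}\frac{\sin c_i\xi}{\xi}\,e^{-\kappa_i\xi^2/2}\cos(x\xi)\,d\xi,\tag{5}$$
with $w_i=\sqrt{\log n}/\max(\sigma_{Di},\sigma_{Ri})$.

**Theorem 2.** *Let $n\ge2$ and $y_i=(1-\rho_i)(\log n)/2$. For all designs and all distributions of the curves,*
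$$|E\hat\gamma-\gamma|\le\frac2{\pi n}\sum_{i=1}^n\frac{n^{-\rho_i/2}}{\rho_i\log n},\qquad \operatorname{Var}\hat\gamma\le\frac{3}{2n}\sum_{i=1}^n\frac{n^{-\rho_i}}{\max(1,y_i)^2}.$$

### 2.2 The exact margin of error

Suppose now that all subjects share one design, which does not change with $n$, and drop the index $i$. The coverage cannot exceed $\gamma_{\max}=2\Phi(c/\sigma_D)-1$. Fix $z>0$ and $0\le\gamma_0<\gamma_{\max}$. The *minimax margin* $\delta_n$ is the infimum of those $\delta$ for which some estimator $T$ satisfies
$$P(T>\gamma+\delta)\le\Phi(-z)\quad\text{and}\quad P(T<\gamma-\delta)\le\Phi(-z)\tag{6}$$
for all distributions of the curves with $\gamma\ge\gamma_0$. For $z=1.96$, this makes $T\pm\delta$ a 95% confidence interval for the coverage. The choice $\gamma_0=0$ imposes no restriction.

If $h\ge1/2$, Theorem 1 gives $\delta_n=O(n^{-1/2})$. For $h<1/2$, let
$$P_0(x)=\frac{\sin\pi\rho}{2(\cosh\pi x-\cos\pi\rho)},\qquad P_1(x)=\frac{\sin\pi\rho}{2(\cosh\pi x+\cos\pi\rho)}.$$
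These are the Poisson kernels of the lower and upper edges of the strip $0<\operatorname{Im}\zeta<1$ at the point $\mathrm i\rho$. Their integrals are $1-\rho$ and $\rho$. Define two probability densities and a constant by
$$q=\frac{P_0+P_1/2}{1-\rho/2},\qquad r=\frac{P_1}{\rho},\qquad M(\rho)=\exp\left\{\Big(1-\frac\rho2\Big)\int q\log q+\frac\rho2\int r\log r\right\}.$$

**Theorem 3.** *Let $h<1/2$ and $S_n=|\sin(c\sqrt{\log n}/\sigma_R)|$. As $n\to\infty$, the following hold.*

*(a) The minimax margin is*
$$\delta_n=\{4M(\rho)S_n+o(1)\}\Big(1-\frac{\gamma_0}{\gamma_{\max}}\Big)^{1-\rho/2}\Big(\frac{z^2}{2n}\Big)^{\rho/2}\frac1{\log n}.$$

*(b) For all large $n$, including those at which $S_n$ is near zero,*
$$\delta_n\asymp\Big(S_n+\frac1{\sqrt{\log n}}\Big)\frac{n^{-\rho/2}}{\log n}.$$
*The estimator (5) attains this order.*

*(c) Fix $\varepsilon>0$ and a normal distribution for the curves whose covariance is nonsingular on $\mathcal V$. Require (6) only for identically distributed curves whose density relative to this distribution lies in $[1-\varepsilon,1+\varepsilon]$. The margin is still at least $n^{-\rho'/2-o(1)}$, for some $\rho'<1$ that does not depend on $\varepsilon$.*

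The lower bounds in (a) and (b) also use only identically distributed curves. The two distributions of $b_i$ that are hardest to distinguish share an atom at zero and put their remaining mass on two interlaced combs, with teeth about $2\pi\sigma_R/\sqrt{\log n}$ apart. The contributions of the two ends of the interval reinforce or cancel each other according to this spacing, which explains $S_n$. Part (c) shows that the root-$n$ rate is lost even arbitrarily close to the Gaussian mixed model.

### 2.3 Coverage of whole curves

Keep the common design, but let $a$ and $s$ be matrices with $d$ columns in $\mathcal V$, with $s$ and $s-a$ of rank $d$. Then (2) holds in $\mathbb R^d$, with noise covariances $V_D=\sigma^2s^Ts$ and $V_R=\sigma^2(s-a)^T(s-a)$. For a bounded Borel set $\mathcal B$ of positive volume, put
$$\gamma=\frac1n\sum_{i=1}^nP(D_i\in\mathcal B),\qquad \rho_*=\min_{v\ne0}\frac{v^TV_Dv}{v^TV_Rv}.$$

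For a band of half-width $c(t)$ around a curve with spline basis $B(t)$, take $A_i=\alpha_i$ and
$$\mathcal B=\{x:|B(t)^Tx|\le c(t)\text{ for all }t\}.$$
If $U$ has full column rank, the predictor (1) has
$$V_D=(J+\Pi)^{-1}J(J+\Pi)^{-1},\qquad V_R=(J+\Pi)^{-1}\Pi J^{-1}\Pi(J+\Pi)^{-1}.$$
Hence $\rho_*=\lambda_{\min}(\Pi^{-1}J)^2$.

**Theorem 4.** *If $\rho_*\ge1$, then $\gamma$ has an unbiased estimator with variance at most $1/(4n)$. If $\rho_*<1$, it has no unbiased estimator, and for every $\mathcal B$ the minimax margin with $\gamma_0=0$ is $n^{-\rho_*/2+o(1)}$.*

So the coverage of a band around (1) is root-$n$ estimable exactly when $\Omega^{-1}+\Delta_\nu\preceq U^TU/\sigma^2$. One heavily penalized direction is enough to violate this.

### 2.4 Estimated variance components and smoothing parameters

In practice $(o_i,s_i,c_i)$ depends on a parameter $\vartheta$ that collects $\theta$, the variance components and the smoothing parameters. We again allow unequal designs. Let $\vartheta$ range over a fixed bounded set $\Theta\subset\mathbb R^k$. Assume that, for some constant $B$:

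- $o_i$, $s_i$ and $c_i$ are $n^B$-Lipschitz on $\Theta$;
- $B^{-1}\le|s_i|\le B$, $|a_i|\le B$ and $m_i\le n^B$;
- $P(\max_i|\mu_i|>n^B)\to0$.

**Theorem 5.** *Let $\hat\vartheta\in\Theta$ be any statistic and let $\hat\sigma-\sigma=o_p(1/\log n)$. Compute (5) at $(\hat\vartheta,\hat\sigma)$, let $\tilde\gamma$ be the realized coverage of the fitted intervals, and put $\hat\rho=\min_i\rho_i(\hat\vartheta)$. For some constant $C$, with probability tending to one,*
$$|\hat\gamma-\tilde\gamma|\le C\big\{n^{-\hat\rho/2}\sqrt{\log n}+|\hat\sigma-\sigma|\big\}.$$

No sample splitting is needed, and $\hat\vartheta$ need not be consistent. The error in $\hat\sigma$ enters linearly and is not amplified by the deconvolution.

## 3 Numerical Findings

The numbers in this section come from closed formulas. No simulation is involved.

*Example 1.* Suppose the Gaussian mixed model is correct and $\hat A$ is the exact best linear predictor at a visit. Then $\operatorname{Var}D=h\sigma^2$ and $\operatorname{Var}R=(1-h)\sigma^2$. The interval $\hat A\pm2\sqrt{\mathrm{MSE}}$ has coverage $0.954$, while its expected apparent coverage is $2\Phi(2\sqrt{h/(1-h)})-1$. Since $h^2\le|s|^2\le h$, for $h<1/2$ the ratio $\rho$ lies between $h^2/(1-h)^2$ and $h/(1-h)$.

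| Leverage $h$ | Expected apparent coverage | Rate exponent $\rho/2$ |
|---|---|---|
| 0.1 | 0.495 | 0.006 to 0.056 |
| 0.2 | 0.683 | 0.031 to 0.125 |
| 0.3 | 0.810 | 0.092 to 0.214 |
| 0.4 | 0.898 | 0.222 to 0.333 |
| 0.5 | 0.954 | 0.5 |
| 0.7 | 0.998 | 0.5 |

Exactly valid intervals with leverages $0.35$ and $0.17$ would show apparent coverages of 86% and 64%. We do not claim that these are the leverages of the two cortisol fits, only that such figures alone cannot rank two methods.

*Example 2.* At $\rho=1/2$ we have $q=r=\operatorname{sech}\pi x$ and $M=1/2$. This case arises in Example 1 with one visit per subject and $h=\sqrt2-1$. For $z=1.96$ and $\gamma_0=0.9$, the leading term of the margin is approximately
$$0.41\,|\sin(2.197\sqrt{\log n})|\,\frac{n^{-1/4}}{\log n}.$$

*Example 3.* Take two visits and a hat matrix with eigenvalues $0.95$ and $0.1$ in the directions $(1,1)$ and $(1,-1)$. Both leverages equal $0.525$, so the coverage at each visit is estimable at rate $n^{-1/2}$. But $\rho_*=1/81$, so the best rate for the joint coverage is $n^{-1/162+o(1)}$.

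## 4 Discussion

The proportion of responses inside their intervals is an unbiased measure of latent coverage only at leverage one half. Above that value it can be replaced by (4), which needs only the residuals, the leverages and the error variance. Below it, the loss in Theorem 3 applies to every method. A coverage figure computed from real data should therefore be reported together with the leverages.

The results assume normal errors and a target that has a linear unbiased estimate within the subject. The error variance must be identified, for example through replicates or residual degrees of freedom. Theorem 3(a) is asymptotic, and we give no rate for its remainder, so finite sample guarantees should be taken from Theorem 2. We have not determined the best exponent in Theorem 3(c) or the lower order factors in Theorem 4.

## Appendix: Proofs

Below, $Z$ is standard normal and $\phi_t$ is the $N(0,t)$ density. For $t>0$, Fourier inversion gives
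$$P(|b+\sqrt tZ|\le c)=\frac2\pi\int_0^\infty\frac{\sin c\xi}{\xi}e^{-t\xi^2/2}\cos(b\xi)\,d\xi.\tag{7}$$

When treating a single design with $h<1/2$, we rescale so that $\sigma_R=1$ and $\sigma_D^2=\rho$. The coverage given $b$ is then $g(b)=(u*\phi_\rho)(b)$, with $u=1_{[-c,c]}$.

In the impossibility arguments, except for Theorem 3(c), we confine $\mu_i$ to a line parallel to $s-a$. Then $b_i$ can have any distribution. The part of $Y_i$ orthogonal to $s-a$ has a known distribution and is independent of $R_i$. So we may assume that only $R_i=b_i+Z_i$ is observed.

We also use the following *two point principle*. Suppose that every test between two distributions has error probabilities summing to more than $2\Phi(-z)$. Then any $\delta$ satisfying (6) for both is at least half the difference of their coverages. Otherwise, comparing $T$ with the midpoint would give a better test.

**Lemma 1.** *Let $f$ be the characteristic function of a distribution on $[-B,B]$, where $B\ge1$. For $w\ge2$,*
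$$\max_{|\xi-w|\le1}|f(\xi)|\ge\exp(-C_B\,w\log w).$$

**Proof.** Let $N=\lceil12Bw\rceil$, so that $(2Bw)^N/N!\le1/4$. Let $Q$ be the Taylor polynomial of $\operatorname{Re}f$ at $w$ of degree $N-1$. Its remainder is at most $(B|\xi-w|)^N/N!$, so $Q(0)\ge3/4$. Chebyshev's bound on the growth of polynomials gives $\max_{|\xi-w|\le1}|Q|\ge\frac34(2w)^{-N}$. On this interval the remainder is at most $\frac14(2w)^{-N}$. ∎

**Proof of Theorem 1:** If $\kappa_i\ge0$ and $Z$ is independent of the data, then by (2) and (3), $R_i+\sqrt{\kappa_i}Z$ has the distribution of $D_i$. The $i$-th term of (4) is $P(|R_i+\sqrt{\kappa_i}Z|\le c_i\mid R_i)$, which lies in $[0,1]$. This proves the claims about (4), including the case where all $h_i=1/2$.

Suppose the apparent coverage is unbiased. Take $b_i=0$ and let the other $b_j\to\infty$. This gives $\Phi(c_i/\sigma_{Ri})=\Phi(c_i/\sigma_{Di})$, so $h_i=1/2$.

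Finally, suppose that $h_1<1/2$ and that an unbiased estimator exists. Fix $\mu_2,\dots,\mu_n$ and average over everything except $R_1$. After an affine change, we obtain a function $T$ with $E|T(b+Z)|<\infty$ and
$$g(b)=ET(b+Z)=e^{-b^2/2}\int T(x)e^{bx}\phi_1(x)\,dx\qquad\text{for all real }b.$$
Both sides are entire in $b$, so $|g(\mathrm iy)|\le Ce^{y^2/2}$. On the other hand,
$$g(\mathrm iy)=e^{y^2/(2\rho)}\int u(x)\phi_\rho(x)e^{\mathrm ixy/\rho}\,dx.$$
Since $\rho<1$, the Fourier transform of $u\phi_\rho$ must decay at a Gaussian rate. This contradicts Lemma 1. ∎

**Proof of Theorem 2:** By (3), $E\{\psi_i(R_i)\mid\mu_i\}$ is the integral (7) with $t=\sigma_{Di}^2$, cut off at $w_i$. The omitted part is at most $(2/\pi)e^{-tw_i^2/2}/(tw_i^2)$ in absolute value, and $tw_i^2=\rho_i\log n$. This bounds the bias.

Without its exponential factor, (5) equals $\pi^{-1}\{\mathrm{Si}(w_i(c_i+x))+\mathrm{Si}(w_i(c_i-x))\}$. Whatever the cutoff, this is at most $2\,\mathrm{Si}(\pi)/\pi<1.2$ in absolute value. If $\kappa_i\ge0$, the second mean value theorem gives the same bound for $\psi_i$. If $\kappa_i<0$, restoring the exponential factor adds at most
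$$\frac1\pi\int_0^{y_i}\frac{e^t-1}t\,dt=\frac1\pi\sum_{k\ge1}\frac{y_i^k}{k\,k!}\le\frac2\pi\Big(\frac{e^{y_i}-1}{y_i}-1\Big).$$
In both cases
$$|\psi_i|\le1.2\,n^{(1-\rho_i)/2}/\max(1,y_i),\tag{8}$$
and the variance bound follows from independence. ∎

Both halves of Theorem 3(a) are built from one analytic function.

**Lemma 2.** *There is a function $p$, holomorphic on an open horizontal strip containing $0\le\operatorname{Im}\zeta\le1$ and with $|p(\zeta)|\asymp e^{-\pi|\operatorname{Re}\zeta|}$ there, such that for real $x$*
$$|p(x)|=q(x),\qquad |p(x+\mathrm i)|^2=q(x)r(x),\qquad p(\mathrm i\rho)=M(\rho).$$

**Proof.** The function $p_\circ(\zeta)=\operatorname{sech}^2\{\pi(\zeta-\mathrm i/2)/2\}$ has the required order of magnitude, and its modulus on both edges is $2\operatorname{sech}\pi x$. Put
$$\ell_0=\log\{q\cosh(\pi x)/2\},\qquad \ell_1=\log\{\sqrt{qr}\cosh(\pi x)/2\}.$$
As functions of $\operatorname{sech}\pi x$, both are analytic near $[0,1]$. They therefore extend as bounded holomorphic functions to a thin strip around the real axis.

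Let $H$ be the bounded harmonic function on $0<\operatorname{Im}\zeta<1$ with boundary values $\ell_0$ and $\ell_1$. Reflecting $H-\operatorname{Re}\ell_j(\zeta-\mathrm ij)$ across the edge $\operatorname{Im}\zeta=j$ extends $H$ to a bounded harmonic function on a wider strip. Take $F$ holomorphic with $\operatorname{Re}F=H$ and put $p=p_\circ e^F$. Choose the imaginary constant in $F$ so that $p(\mathrm i\rho)>0$.

The harmonic function $\log|p|$ grows at most linearly, so by the Phragmén–Lindelöf principle it equals its Poisson integral. Hence
$$\log p(\mathrm i\rho)=\int P_0\log q+\frac12\int P_1\log(qr)=\log M(\rho).\qquad∎$$

**Proof of Theorem 3(a):** Write $M=M(\rho)$ and define $\lambda$, $\omega>0$, $\epsilon_n$ and $S$ by
$$\lambda=1-\frac{\gamma_0}{\gamma_{\max}},\qquad e^{-\omega^2}=\frac{z^2}{2n\lambda},\qquad \epsilon_n=\frac{4e^{-\rho\omega^2/2}}{\omega^2},\qquad S=|\sin c\omega|.$$
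Since $\omega-\sqrt{\log n}\to0$, we must show that $\delta_n=\epsilon_n\{\lambda MS+o(1)\}$. Steps 1 to 3 give the upper bound, and Steps 4 and 5 give the lower bound.

*Step 1: two kernels.* Fix $\eta>0$ and let
$$f_\eta(\zeta)=e^{-\eta\zeta^2}\frac{\zeta(\zeta-\mathrm i)}{(\zeta+\mathrm i\eta)(\zeta-\mathrm i-\mathrm i\eta)}.$$
On the closed unit strip $|f_\eta|\le e^\eta$. The number $C_\eta=e^\eta/|f_\eta(\mathrm i\rho)|\ge1$ tends to one as $\eta\to0$. For $j=0,1$ define
$$k_j(x)=\frac{MP_j(x)f_\eta(x+\mathrm ij)}{f_\eta(\mathrm i\rho)\,p(x+\mathrm ij)},\qquad K_j(v)=\int k_j(x)e^{\mathrm ivx}dx.$$
Each $k_j$ is holomorphic with Gaussian decay in a thin strip around the real axis. Hence $k_j$ is Lipschitz and $K_j$ decays exponentially. The Poisson formula for the bounded function $e^{\mathrm iv\zeta}f_\eta(\zeta)/p(\zeta)$ gives
$$e^{-\rho v}=K_0(v)+e^{-v}K_1(v),\qquad v\in\mathbb R.\tag{9}$$
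By Lemma 2, $|k_0|\le C_\eta MP_0/q$ and $|k_1|^2\le C_\eta^2M^2\rho P_1/q$. The definition of $q$ then yields
$$Q:=|k_0|+\frac{|k_1|^2}{2M\rho}\le C_\eta^2M\Big(1-\frac\rho2\Big),\qquad Q(0)=0.\tag{10}$$

*Step 2: the estimator.* Put
$$I_j(x)=\frac2\pi\operatorname{Re}\int_0^\infty\frac{\sin c\xi}\xi K_j\Big(\frac{\xi^2-\omega^2}2\Big)e^{-\mathrm i\xi x}d\xi.$$
The range $\xi<\omega/2$ contributes an amount that is exponentially small in $\omega^2$. In the remaining range substitute $\xi=\omega+v/\omega$. The argument of $K_j$ tends to $v$ and has modulus at least $3|v|/4$. Dominated convergence and Fourier inversion give, uniformly in $x$,
$$I_j(x)=4\omega^{-2}\big[\sin(c\omega)\operatorname{Re}\{e^{-\mathrm i\omega x}k_j(x/\omega)\}+o(1)\big].\tag{11}$$

Let $\psi=e^{(1-\rho)\omega^2/2}I_1$ and $T=n^{-1}\sum_i\psi(R_i)$. By (7) and (9),
$$E\psi(b+Z)=g(b)-e^{-\rho\omega^2/2}I_0(b).$$
Since $k_1$ is Lipschitz and $Ee^{2\mathrm i\omega Z}\to0$, (11) gives, uniformly in $b$,
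$$|E\psi(b+Z)-g(b)|\le\epsilon_n\{S|k_0(b/\omega)|+o(1)\},$$
$$E\psi(b+Z)^2=\epsilon_n^2e^{\omega^2}\{\tfrac12S^2|k_1(b/\omega)|^2+o(1)\}.$$

*Step 3: its margin.* Let $G$ be the average of the distributions of the $b_i$. Use $z^2e^{\omega^2}/(2n)=\lambda$ and the inequality $\sqrt{\lambda x}\le x/(2M\rho)+\lambda M\rho/2$ to get
$$\frac{|ET-\gamma|+z\,\mathrm{sd}(T)}{\epsilon_n}\le S\Big\{\int Q(b/\omega)\,dG(b)+\frac{\lambda M\rho}2\Big\}+o(1).$$
We have $\gamma_0\le\gamma\le\gamma_{\max}G(|b|\le\sqrt\omega)+g(\sqrt\omega)$, so $G(|b|>\sqrt\omega)\le\lambda+o(1)$. By (10) and the continuity of $Q$ at zero, the right side of the display is at most $C_\eta^2\lambda MS+o(1)$, uniformly over the class.

By (11), $X_n=(T-ET)/\epsilon_n$ is a sum of $n$ independent terms bounded by $O(n^{-1/2})$, so its standard deviation $v_n$ is bounded. For large $n$, uniformly over the class,
$$P(\pm X_n>zv_n+\eta)\le\Phi(-z).$$
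This follows from Chebyshev's inequality if $v_n^2\le\eta^2\Phi(-z)$, and from the Berry–Esseen theorem otherwise. Hence $\delta_n\le\epsilon_n\{C_\eta^2\lambda MS+\eta+o(1)\}$. Letting $\eta\to0$ proves the upper bound.

*Step 4: two distributions.* Fix an integer $N\ge1$ and $B>0$. Constants in Steps 4 and 5 may depend on both. Write $p=qe^{\mathrm i\varphi}$ on the real line. The function $\chi(x)=(1-\cos Bx)/(\pi Bx^2)$ is a probability density whose Fourier transform vanishes outside $[-B,B]$. Put $p_j=\chi*(qe^{\mathrm ij\varphi})$ and
$$\pi_\pm(x)=\frac1\omega\sum_{|j|\le N}(\pm1)^j\Big(1-\frac{|j|}{N+1}\Big)p_j(x/\omega)e^{\mathrm ij\omega x}.$$
Writing out the convolutions expresses $\pi_\pm$ as an integral of periodic Fejér kernels against a nonnegative weight, so $\pi_\pm\ge0$. When $\omega^2>B$, the terms with $j\ne0$ integrate to zero, so $\pi_\pm$ are probability densities. Let $G_\pm$ put mass $1-\lambda$ at zero and distribute mass $\lambda$ according to $\pi_\pm$. Both have coverage at least $(1-\lambda)\gamma_{\max}=\gamma_0$.

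The $p_j$ are entire. From the formula for $\chi$ and the positivity and exponential decay of $q$, we have $p_0(x)\asymp(1+x^2)^{-1}$ and
$$|p_j(x+\mathrm iy)|+|p_j'(x+\mathrm iy)|\le Cp_0(x)\qquad(|j|,|y|\le N).\tag{12}$$
By analytic continuation, $p_1(\zeta)=\int\chi(y)p(\zeta-y)\,dy$ on the closed unit strip. Thus $p_1(\mathrm i\rho)\to M$ as $B\to\infty$. The Cauchy–Schwarz inequality gives $|p_1(x+\mathrm i)|^2\le p_0(x)(\chi*r)(x)$, so
$$\int\frac{|p_1(x+\mathrm i)|^2}{p_0(x)}\,dx\le1.\tag{13}$$
Finally, a shift of contour shows that the convolution of $p_j(x/\omega)e^{\mathrm ij\omega x}$ with $\phi_t$ is
$$e^{-tj^2\omega^2/2}\,e^{\mathrm ij\omega x}\,Ep_j\Big(\frac{x+\sqrt tZ}\omega+\mathrm ijt\Big).\tag{14}$$

*Step 5: separation and testing.* Only odd $j$ contribute to $\pi_+-\pi_-$. Take $t=\rho$ in (14). The terms with $|j|\ge3$ are exponentially smaller than those with $|j|=1$. For $j=1$ and $|x|\le c$, the expectation equals $p_1(\mathrm i\rho)+O(1/\omega)$ and has derivative $O(1/\omega)$. Put $a_N=N/(N+1)$. Integration by parts over $[-c,c]$ gives
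$$\frac{\gamma(G_+)-\gamma(G_-)}2=\lambda\epsilon_n\{a_N\sin(c\omega)\operatorname{Re}p_1(\mathrm i\rho)+o(1)\}.\tag{15}$$

Now take $t=1$ and write $\pi_\pm*\phi_1=f\pm d$. By (12) and (14), uniformly in $x$,
$$f(x)=\omega^{-1}p_0(x/\omega)\{1+o(1)\},$$
$$d(x)=2a_N\omega^{-1}e^{-\omega^2/2}\big[\operatorname{Re}\{p_1(x/\omega+\mathrm i)e^{\mathrm i\omega x}\}+o(1)\,p_0(x/\omega)\big].$$
The residuals have densities $\bar f(1\pm\Lambda)$, where $\bar f=(1-\lambda)\phi_1+\lambda f$ and $\Lambda=\lambda d/\bar f$. Here $\int\Lambda\bar f=0$ and $\sup|\Lambda|=O(n^{-1/2})$. The Riemann–Lebesgue lemma and (13) give
$$\tau_n^2:=n\int\Lambda^2\bar f\le n\lambda\int\frac{d^2}f\le2n\lambda e^{-\omega^2}\{a_N^2+o(1)\}=z^2a_N^2+o(1).$$

The log likelihood ratio is $2\sum_i\Lambda(R_i)+O(n^{-1/2})$. Under $G_\pm$ its mean is $\pm2\tau_n^2+o(1)$ and its variance is $4\tau_n^2+o(1)$. By the Neyman–Pearson lemma and the central limit theorem, the smallest sum of error probabilities is $2\Phi(-\tau_n)+o(1)$. This also holds along subsequences with $\tau_n\to0$, where the total variation distance tends to zero.

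Since $a_N<1$, the sum eventually exceeds $2\Phi(-z)$. So $\delta_n$ is at least the modulus of (15). Letting $N$ and $B$ tend to infinity after $n$ proves the lower bound. ∎

For the remaining lower bounds a simpler perturbation suffices.

**Lemma 3.** *Let the coverage be $Eu(D_1)$, with $0\le u\le1$. Fix a normal distribution for $\mu_1$, possibly degenerate, and a centered linear function $X$ of $\mu_1$. Under this distribution put*
$$v=\operatorname{Var}X,\quad v_Y=\operatorname{Var}(X\mid Y_1),\quad v_D=\operatorname{Var}(X\mid D_1),\quad t=\frac{\operatorname{Cov}(X,D_1)}{\operatorname{Var}D_1}.$$
*There is a constant $C_z$ with the following property. If $0<\varepsilon\le1$ and $v_Y\xi^2\ge\log n+C_z$, the two point principle applies to samples from two distributions with relative densities in $[1-\varepsilon,1+\varepsilon]$, whose coverages differ by at least*
$$\varepsilon\big\{e^{-v_D\xi^2/2}\,|Eu(D_1)e^{\mathrm it\xi D_1}|-e^{-v\xi^2/2}\big\}.$$

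**Proof.** Use the relative densities $1\pm\varepsilon\ell/2$, where $\ell=\cos(\xi X+\varphi)-E\cos(\xi X+\varphi)$. The relative densities of $Y_1$ are $1\pm\varepsilon E(\ell\mid Y_1)/2$, and they differ from one by at most $e^{-v_Y\xi^2/2}$. Each $n$-fold product therefore has $\chi^2$ divergence at most $\exp(e^{-C_z})-1$ from the normal model. This is small enough when $C_z$ is large.

The coverages differ by $\varepsilon E\{u(D_1)\ell\}$. Conditioning on $D_1$ gives
$$|Eu(D_1)e^{\mathrm i\xi X}|=e^{-v_D\xi^2/2}\,|Eu(D_1)e^{\mathrm it\xi D_1}|.$$
Choose $\varphi$ so that $Eu(D_1)\cos(\xi X+\varphi)$ equals this modulus. The centering term contributes at most $e^{-v\xi^2/2}$. ∎

**Proof of Theorem 3(b):** Let $w=\sqrt{\log n}$. For $\xi\ge w/2$ use $|\sin c\xi|\le S_n+c|\xi-w|$ and $|\xi^2-w^2|\ge w|\xi-w|$. For smaller $\xi$ use $|\sin c\xi|\le c\xi$. These bounds show that the bias of (5) and $n^{-1/2}\sup|\psi_i|$ are both
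$$O\{(S_n+w^{-1})n^{-\rho/2}w^{-2}\}.$$
Chebyshev's inequality gives the upper bound.

For the lower bound apply Lemma 3 with $\varepsilon=1$ and $X=b_1\sim N(0,v)$, where $v=w^2$. Then $v_Y=v/(v+1)$, $t=v/(v+\rho)$ and $v_D=\rho t$. If $x=t\xi$ and $x^2\le2w^2$, then $v_Y\xi^2\ge x^2-2$ and $v_D\xi^2\le\rho x^2+2$.

Mix both distributions with an atom of mass $1-\lambda$ at zero. This ensures $\gamma\ge\gamma_0$ and does not make testing easier. So for $w^2+C_z+2\le x^2\le2w^2$,
$$\delta_n\ge\frac\lambda2\Big\{e^{-1-\rho x^2/2}\Big|\int u(y)\phi_{v+\rho}(y)e^{\mathrm ixy}dy\Big|-e^{-w^4/2}\Big\}.\tag{16}$$
By integration by parts the integral is $2\phi_{v+\rho}(c)\sin(cx)/x+O(w^{-4})$, and $\phi_{v+\rho}(c)\asymp1/w$.

For a large constant $C$ and all large $n$, every $x\in[w+C/w,\,w+2C/w]$ is allowed in (16). The maximum of $|\sin cx|$ on this interval is at least $S_n-O(1/w)$, and it is also at least a positive multiple of $1/w$. It is therefore at least a positive multiple of $S_n+1/w$. This proves (b). ∎

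**Proof of Theorem 3(c):** Let $\Gamma$ be the covariance of the normal distribution and $\Gamma^{-1}$ its inverse on $\mathcal V$. Take
$$X=(s-a)^T(I+\sigma^2\Gamma^{-1})(\mu_1-E\mu_1).$$
Then $E(X\mid Y_1)=R_1-ER_1$ and $\operatorname{Cov}(X,D_1)=\operatorname{Var}R_1$. By (3), $\operatorname{Var}R_1>\operatorname{Var}D_1$, so
$$v_D=v-\frac{(\operatorname{Var}R_1)^2}{\operatorname{Var}D_1}<v-\operatorname{Var}R_1=v_Y.$$
By Lemma 1 we can choose $\xi$ with $C_z\le v_Y\xi^2-\log n=O(\sqrt{\log n})$ and $|Eu(D_1)e^{\mathrm it\xi D_1}|\ge n^{-o(1)}$. Also $e^{-v\xi^2/2}\le n^{-1/2}$. Lemma 3 now gives the claim with $\rho'=v_D/v_Y$. ∎

**Proof of Theorem 4:** If $\rho_*\ge1$, let $Z'\sim N(0,V_D-V_R)$ be independent of the data. The average of $P(R_i+Z'\in\mathcal B\mid R_i)$ has the stated properties.

Let $\rho_*<1$. After a linear change of coordinates, $V_R=I$ and $V_D$ is diagonal, with first and smallest entry $\rho_*$. With $w=\sqrt{\log n}$ and $F(\xi)=\int_{\mathcal B}e^{\mathrm i\xi^Tx}dx$, average the function
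$$\psi(x)=(2\pi)^{-d}\int_{|\xi|\le w}F(\xi)\,e^{(|\xi|^2-\xi^TV_D\xi)/2}\,e^{-\mathrm i\xi^Tx}\,d\xi$$
over the residuals. Since $F$ is bounded, $|\psi|\le Cw^dn^{(1-\rho_*)/2}$. The bias is at most $C\int_{|\xi|>w}e^{-\rho_*|\xi|^2/2}d\xi\le C'w^dn^{-\rho_*/2}$. This gives the upper bound.

For the lower bound confine $b_i$ to the first coordinate axis, moving $\mu_i$ within a translate of the column space of $s-a$. The first coordinates of the residuals are then sufficient. The other coordinates $D_1'$ of $D_1$ have a fixed nonsingular normal distribution and are independent of the first. We are thus in the scalar problem with $\rho=\rho_*$ and
$$u(x)=P\{(x,D_1')\in\mathcal B\}.$$
This function lies in $[0,1]$, has compact support and has positive integral.

The proof of Theorem 1 applies to this $u$ and excludes unbiased estimators. Inequality (16) also holds, with $\lambda=1$. The function $u\phi_{v+\rho}$ has mass of order $1/w$. By Lemma 1, its Fourier transform has modulus at least $n^{-o(1)}$ at some $x\in[w+1,w+3]$. At this $x$, (16) gives $\delta_n\ge n^{-\rho_*/2-o(1)}$. ∎

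**Proof of Theorem 5:** Condition on curves with $\max_i|\mu_i|\le n^B$. First fix $\vartheta$ and a working value $\bar\sigma$ with $|\bar\sigma-\sigma|\le1/\log n$. The ratios $\rho_i$ do not depend on $\bar\sigma$ and are at least $(1+B^2)^{-2}$, and (8) still holds.

The mean of $\psi_i(R_i)$ is the integral (7), cut off at the working value $\bar w_i$, with
$$t=\sigma_{Di}^2+(\bar\sigma^2-\sigma^2)(2s_i^Ta_i-|a_i|^2)=\sigma_{Di}^2\{1+O(|\bar\sigma-\sigma|)\}.$$
Here $t\bar w_i^2=\rho_i\log n+O(1)$, so the omitted part is $O(n^{-\rho_i/2})$. The total variation distance between $N(b_i,t)$ and $N(b_i,\sigma_{Di}^2)$ is $O(|\bar\sigma-\sigma|)$. With $\rho(\vartheta)=\min_i\rho_i(\vartheta)$, the bias is therefore $O(n^{-\rho(\vartheta)/2}+|\bar\sigma-\sigma|)$, uniformly.

With probability tending to one, $\max_i|e_i|\le n^{B+1}$. On this event, for a large constant $C$, moving $(\vartheta,\bar\sigma)$ by $n^{-C}$ changes each of $\psi_i(R_i)$, $D_i$, $c_i$ and $\rho_i$ by at most $1/n$. Take a deterministic $n^{-C}$-net of the pairs $(\vartheta,\bar\sigma)$, which has polynomially many points. At each point apply Hoeffding's inequality to $\hat\gamma$, using (8), and to the two averages
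$$n^{-1}\sum_i1\{|D_i|\le c_i\pm2/n\}.$$
By a union bound, with probability tending to one, all three are within $C'n^{-\rho(\vartheta)/2}\sqrt{\log n}$ of their means at every point of the net.

The means of the two averages are within $O(1/n)$ of the coverage at that point, because $\sigma_{Di}\ge\sigma/B$. At the point nearest to $(\hat\vartheta,\hat\sigma)$, the two averages enclose $\tilde\gamma$. Combining these bounds with the bias bound proves the theorem. ∎
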